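# Laziness without Recurrences: A Unified Proof for Model-based Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main results of Vemula et al. (2023): the identity *Performance Difference via Advantage in Model* (PDAM), and the regret bounds for the algorithms LAMPS and LAMPS-MM. We obtain the identity by integrating the definition of the model's $Q$-function against the difference of two occupancy measures. No simulation lemma, value difference lemma or recurrence is used. The two regret bounds are then the cases $p=2$ and $p=1$ of one inequality. The argument also improves the coverage factor in the model term of LAMPS from $\mathcal C$ to $\sqrt{\mathcal C}$. The original paper normalizes its policy error in two different ways. We prove its bounds under the normalization in its proofs, and show that they fail under the other.

## 1. Introduction

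Model-based Reinforcement Learning (MBRL) alternates between fitting a model of the dynamics and computing a policy in that model. Ross and Bagnell (2012) proved that this loop competes with any policy covered by an exploration distribution, given a no-regret model learner and a good planner. Vemula et al. (2023) showed that both steps can be relaxed. The policy needs to be nearly greedy only on exploration states, and the model needs to predict only the value of the next state. Their LAMPS algorithm has since been used in inverse RL (Ren et al., 2024).

Two things make their analysis long. The performance difference is split in two, and each part is evaluated by its own recurrence. The result is then turned into a regret bound separately for each algorithm, with a further argument for general exploration distributions.

In this work, we keep the performance difference in one piece. It is the integral of the cost against a single signed measure, and the only term of the cost that does not belong to PDAM has integral zero.

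We contribute the following:

- A proof of PDAM, in its original generality, from one pointwise identity and one index shift.
- One inequality that yields both regret theorems for every exploration distribution. The only outside result we use is Pinsker's inequality, for LAMPS.
- Explicit constants, a better dependence on coverage, and repairs to two steps of the original analysis.

## 2. Related Work

**Value difference lemmas.** The classical tools are the simulation lemma (Kearns and Singh, 2002) and the performance difference lemma (Kakade and Langford, 2002). Cai et al. (2020) and Shani et al. (2020) merge them into an extended value difference lemma. Jin et al. (2021, Lemma 3.1) apply that lemma twice to get a three-term decomposition for any estimated $Q$-function. When the estimate is computed in a model, their decomposition is the finite-horizon form of PDAM.

**Occupancy measures.** The flow equation for occupancy measures is the constraint in the dual linear program of an MDP (Puterman, 1994). The cancellation we use is the one behind potential-based shaping (Ng et al., 1999). The arguments closest to ours are those of Cheng et al. (2020, Lemma 2) and Xie and Jiang (2020, Lemma 1), who use the flow equation to compare a policy's return with an arbitrary function. The cancellation is due to this line of work. Section 8 describes what our use of it saves.

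**Coverage and model fitting.** Ross and Bagnell (2012) introduced the reduction to online learning that we follow, including the equal mixture of exploration and on-policy data and the use of Pinsker's inequality. Changing measure on a squared error, so as to pay only the square root of the coverage, is standard in batch RL (Munos, 2007; Xie and Jiang, 2020).

## 3. Preliminaries

Consider an MDP with measurable state and action spaces, true dynamics $M^\star$, start distribution $\omega$, cost $c(s,a)\in[0,1]$ and discount $\gamma\in[0,1)$. We write $\mu[f]=\int f\,d\mu$ and $Mf(s,a)=\mathbb E_{s'\sim M(s,a)}f(s')$. A function of $s$ is also regarded as a function of $(s,a)$.

Let $D^h_\pi$ be the law of $(s_h,a_h)$ when $\pi$ is run in $M^\star$ from $s_1\sim\omega$. The occupancy measure and the true performance of $\pi$ are

$$
D_\pi=(1-\gamma)\sum_{h\ge1}\gamma^{h-1}D^h_\pi,\qquad
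J(\pi)=\sum_{h\ge1}\gamma^{h-1}D^h_\pi[c]=\frac{D_\pi[c]}{1-\gamma}.
$$

The value functions $\hat V,\hat Q$ of a policy $\hat\pi$ in a model $\hat M$ are bounded and nonnegative, and satisfy

$$
\hat Q=c+\gamma\hat M\hat V,\qquad \hat V(s)=\mathbb E_{a\sim\hat\pi(s)}\hat Q(s,a).\tag{1}
$$

The model's error in predicting the next value is

$$
e=M^\star\hat V-\hat M\hat V .
$$

The expert $\pi^\star$ can be any policy. For an exploration distribution $\nu$ on state-action pairs, the coverage coefficient $\mathcal C$ is the least constant with $D_{\pi^\star}\le\mathcal C\nu$. The regret bounds assume it is finite. Both measures have mass one, so $\mathcal C\ge1$.

### 3.1 MBRL Framework

In round $t=1,\dots,T$, the learner holds a model $\hat M_t$ and takes three steps. We write $\hat V_t,\hat Q_t,e_t$ for the quantities above when the policy is $\hat\pi_t$ and the model is $\hat M_t$.

1. **Compute a policy** $\hat\pi_t$ that satisfies, for a given tolerance $\delta$,
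$$
\nu[g_t]\le\delta,\qquad\text{where } g_t(s)=\hat V_t(s)-\min_a\hat Q_t(s,a).\tag{2}
$$
2. **Collect data** $(s,a)\sim\rho_t=\tfrac12(D_{\hat\pi_t}+\nu)$ and $s'\sim M^\star(s,a)$.
3. **Fit a model** $\hat M_{t+1}$ by passing a loss $\ell_t$ on this data to an online learner.

As in the original theorems, losses are expectations under the data distribution. Let $R_T\ge0$ bound the online learner's regret against the model class $\mathcal M$:

$$
\sum_{t=1}^T\ell_t(\hat M_t)\le\inf_{M\in\mathcal M}\sum_{t=1}^T\ell_t(M)+R_T.\tag{3}
$$

Vemula et al. take $R_T=O(\log T)$ for LAMPS and $R_T=O(\sqrt T)$ for LAMPS-MM as the guarantee supplied by the learner. Our bounds hold for any $R_T$. The quantity to bound is

$$
\mathrm{Reg}_T=\frac1T\sum_{t=1}^TJ(\hat\pi_t)-J(\pi^\star).
$$

We define the policy error as

$$
\epsilon_{po}=\frac{\delta}{1-\gamma}.
$$

This is the normalization in the original regret proofs, where the disadvantage divided by $1-\gamma$ is replaced by $\epsilon_{po}$. The original algorithm box uses the same symbol for $\delta$. Section 7.1 shows that the theorems are false under that reading.

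### 3.2 Challenges in the Analysis

**C1: splitting the difference.** The original proof adds and subtracts $\omega[\hat V]$. This leaves two gaps between true values and model values, and each must be unrolled over time.

**C2: changing the measure.** PDAM involves $D_{\pi^\star}$, but the algorithm samples from $\nu$. Coverage gives $D_{\pi^\star}[f]\le\mathcal C\nu[f]$ when $f\ge0$. The original appendix applies this to signed functions, for which it can fail (Section 7.2).

## 4. Performance Difference by Cancellation

We first state the identity of Vemula et al. Complete proofs of all statements are in Appendix A.

**Lemma 4.1 (PDAM).** *For all $\omega$, all policies $\hat\pi,\pi^\star$ and all dynamics $\hat M,M^\star$,*

$$
(1-\gamma)\,[J(\hat\pi)-J(\pi^\star)]
=\underbrace{D_{\pi^\star}[\hat V-\hat Q]}_{\text{disadvantage}}
+\underbrace{\gamma D_{\hat\pi}[e]}_{\text{error under learner}}
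-\underbrace{\gamma D_{\pi^\star}[e]}_{\text{error under expert}} .
$$

The proof rewrites the definition of $\hat Q$ as

$$
c=(\hat Q-\hat V)+\gamma e+(\hat V-\gamma M^\star\hat V).\tag{4}
$$

The last bracket has the same mean under every occupancy measure, so it vanishes when two policies are compared. The remaining terms are PDAM. This removes **C1**.

For **C2**, we make each integrand nonnegative first and change measure last.

**Corollary 4.2.** *If (2) holds in every round, then for every $p\ge1$,*

$$
\mathrm{Reg}_T\le\mathcal C\epsilon_{po}+\frac{2\gamma}{1-\gamma}\left(\frac{\mathcal C}{T}\sum_{t=1}^T\rho_t\big[|e_t|^p\big]\right)^{1/p}.
$$

It remains to see which power of $|e_t|$ each algorithm's loss controls.

## 5. LAMPS: The Second Moment

LAMPS uses the negative log-likelihood. Adding a term that does not depend on $M$ leaves (3) unchanged, so we write the loss as

$$
\ell_t(M)=\mathbb E\log\frac{M^\star(s'\mid s,a)}{M(s'\mid s,a)}
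=\mathbb E_{(s,a)\sim\rho_t}\,\mathrm{KL}\big(M^\star(s,a)\,\|\,M(s,a)\big).
$$

The agnostic model error is $\epsilon^{KL}_{model}=\inf_{M\in\mathcal M}\frac1T\sum_t\ell_t(M)$. Let $\hat V_{\max}=\max_t\|\hat V_t\|_\infty$. This loss controls $e_t^2$.

**Theorem 5.1.** *The policies of LAMPS satisfy*

$$
\mathrm{Reg}_T\le\mathcal C\epsilon_{po}+\frac{\gamma\hat V_{\max}}{1-\gamma}\sqrt{2\mathcal C\left(\epsilon^{KL}_{model}+\frac{R_T}{T}\right)} .
$$

With $R_T=O(\log T)$, this is

$$
\tilde O\left(\mathcal C\epsilon_{po}+\frac{\sqrt{\mathcal C}\,\hat V_{\max}}{1-\gamma}\left(\sqrt{\epsilon^{KL}_{model}}+\frac1{\sqrt T}\right)\right).
$$

The bound of Vemula et al. has $\mathcal C$ in place of $\sqrt{\mathcal C}$, and follows because $\mathcal C\ge1$.

## 6. LAMPS-MM: The First Moment

LAMPS-MM uses the value moment matching loss

$$
\ell_t(M)=\mathbb E_{(s,a)\sim\rho_t,\;s'\sim M^\star(s,a)}\big|\hat V_t(s')-M\hat V_t(s,a)\big|,
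$$

with agnostic model error $\epsilon^{mm}_{model}=\inf_{M\in\mathcal M}\frac1T\sum_t\ell_t(M)$. This loss controls $|e_t|$.

**Theorem 6.1.** *The policies of LAMPS-MM satisfy*

$$
\mathrm{Reg}_T\le\mathcal C\epsilon_{po}+\frac{2\gamma\,\mathcal C}{1-\gamma}\left(\epsilon^{mm}_{model}+\frac{R_T}{T}\right).
$$

With $R_T=O(\sqrt T)$, this is the bound of Vemula et al., whose written proof treats the case $\nu=D_{\pi^\star}$. Their appendix uses a variant of the loss with the expectation over $s'$ inside the absolute value. Theorem 6.1 holds for that variant too.

## 7. Examples

These examples explain the form of our statements. The proofs do not depend on them.

### 7.1 The Horizon Factor

Take one state and two actions, with costs $0$ and $\delta\in(0,1]$. Let $\mathcal M=\{M^\star\}$, let $\pi^\star$ play the free action, and let $\nu=D_{\pi^\star}$. Then $\mathcal C=1$, both model errors vanish, and we may take $R_T=0$.

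The policy that always plays the costly action has $g_t=\delta$, so it satisfies (2) in every round. Its regret is $\delta/(1-\gamma)$ for every $T$, which gives equality in both theorems. Letting $T\to\infty$ and then $\gamma\to1$ shows that the policy term cannot be $\tilde O(\mathcal C\delta)$.

### 7.2 Signed Integrands

In the same MDP, let $\hat\pi$ and $\nu$ be uniform over the two actions. Then $\mathcal C=2$ and $\nu[\hat V-\hat Q]=0$, but $D_{\pi^\star}[\hat V-\hat Q]=\delta/2$. This is why we replace the disadvantage by $g_t$ before changing measure.

### 7.3 A Model that Stands Still

Let $\hat M$ leave every state fixed, and let $c(s,a)=f(s)$ for a measurable $f$ with values in $[0,1]$. Then $\hat V=\hat Q=f/(1-\gamma)$. With $\Delta=D_{\hat\pi}-D_{\pi^\star}$, PDAM reads

$$
\Delta[f]=\frac{\gamma}{1-\gamma}\,\Delta[M^\star f-f],
\qquad\text{that is,}\qquad
\Delta[f-\gamma M^\star f]=0 .
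$$

By linearity this extends to all bounded $f$. It is the only fact about the true dynamics that our proof uses, and it is itself a special case of PDAM. Every proof of PDAM therefore establishes it.

## 8. Discussion

The table lists what each argument needs on the way to the identity.

| Argument | Auxiliary result | How the two policies are handled |
|---|---|---|
| Vemula et al. (2023) | Simulation lemma | One recurrence each |
| Jin et al. (2021), finite horizon | Extended value difference lemma | One application each |
| Assembled from Cheng et al. (2020) or Xie and Jiang (2020) | Performance difference against an arbitrary function | One application each |
| This paper | Flow equation only | One integral of (4) |

The third row is the shortest route we can assemble from earlier work. It derives a general lemma from the flow equation, compares each policy with $\omega[\hat V]$, rewrites the Bellman residuals as model errors, and subtracts. Subtracting first makes the lemma, the baseline and the residuals unnecessary. This saving is modest and introduces no new principle, and Section 7.3 shows that the remaining ingredient cannot be dropped.

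The saving is larger for the regret theorems, where the original proof is the only one we know. Corollary 4.2 replaces the total variation corollary, the coverage corollary, the two separate regret derivations and the later extension from $D_{\pi^\star}$ to $\nu$.

Like the originals, our theorems are reductions. Meeting (2) and (3) efficiently depends on the policy and model classes, and we do not address that here.

## Appendix A. Proofs

### A.1 Proofs for Section 4

**Proof of Lemma 4.1.** For every policy $\pi$, we have $D^1_\pi[\hat V]=\omega[\hat V]$ and $D^{h+1}_\pi[\hat V]=D^h_\pi[M^\star\hat V]$. Separating the first term of the series that defines $D_\pi$ gives the flow equation

$$
D_\pi[\hat V]=(1-\gamma)\,\omega[\hat V]+\gamma D_\pi[M^\star\hat V].
$$

So $D_\pi[\hat V-\gamma M^\star\hat V]$ does not depend on $\pi$. Integrating (4) against $\Delta=D_{\hat\pi}-D_{\pi^\star}$ therefore leaves

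$$
(1-\gamma)[J(\hat\pi)-J(\pi^\star)]=\Delta[c]=\Delta[\hat Q-\hat V]+\gamma\Delta[e].
$$

This is the claim, since $D_{\hat\pi}[\hat Q-\hat V]=0$ by (1). ∎

**Proof of Corollary 4.2.** We have $\hat V_t-\hat Q_t\le g_t$ by definition, and $g_t\ge0$ by (1). Hence

$$
D_{\pi^\star}[\hat V_t-\hat Q_t]\le D_{\pi^\star}[g_t]\le\mathcal C\nu[g_t]\le\mathcal C\delta .
$$

The probability measure $\mu_t=\frac12(D_{\hat\pi_t}+D_{\pi^\star})$ satisfies $\mu_t\le\mathcal C\rho_t$. Average Lemma 4.1 over $t$, apply Jensen's inequality with $t$ uniform and $(s,a)\sim\mu_t$, and then change measure:

$$
(1-\gamma)\mathrm{Reg}_T-\mathcal C\delta
\le\frac{2\gamma}{T}\sum_t\mu_t\big[|e_t|\big]
\le2\gamma\Big(\frac1T\sum_t\mu_t\big[|e_t|^p\big]\Big)^{1/p}
\le2\gamma\Big(\frac{\mathcal C}T\sum_t\rho_t\big[|e_t|^p\big]\Big)^{1/p}.
$$

Divide by $1-\gamma$. ∎

### A.2 Proof for Section 5

Pinsker's inequality (Tsybakov, 2009, Lemma 2.5) states that probability measures $P,P'$ have total variation distance at most $\sqrt{\mathrm{KL}(P\|P')/2}$. Equivalently, every measurable $f$ with values in $[0,B]$ satisfies

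$$
(P[f]-P'[f])^2\le\tfrac12B^2\,\mathrm{KL}(P\|P').
$$

**Proof of Theorem 5.1.** Apply this at each $(s,a)$ with $P=M^\star(s,a)$, $P'=\hat M_t(s,a)$ and $f=\hat V_t$. Averaging and using (3) gives

$$
\frac1T\sum_t\rho_t[e_t^2]\le\frac{\hat V_{\max}^2}{2T}\sum_t\ell_t(\hat M_t)\le\frac{\hat V_{\max}^2}{2}\Big(\epsilon^{KL}_{model}+\frac{R_T}{T}\Big).
$$

Substitute this into Corollary 4.2 with $p=2$. ∎

### A.3 Proof for Section 6

**Proof of Theorem 6.1.** Given $(s,a)$, the mean of $\hat V_t(s')-\hat M_t\hat V_t(s,a)$ is $e_t(s,a)$. Hence $\rho_t[|e_t|]\le\ell_t(\hat M_t)$, with equality for the variant loss. By (3),

$$
\frac1T\sum_t\rho_t\big[|e_t|\big]\le\epsilon^{mm}_{model}+\frac{R_T}{T}.
$$

Substitute this into Corollary 4.2 with $p=1$. ∎
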